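# A Short Proof of Mean-Field Optimality for Unit-Capacity Pickup-and-Delivery Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Cui et al. (2025) approximate large pickup-and-delivery problems by mean-field control (MFC). They show that a fleet of $N$ vehicles follows its mean field at rate $1/\sqrt N$, and that routes sampled from an optimal mean-field plan are probably approximately optimal, up to a clustering error. We give a short, self-contained proof of these guarantees by sampling whole routes at once. Convergence becomes a single variance computation, and the comparison with the finite optimum becomes Jensen's inequality. The proof needs no recursion of errors over time, no enlarged action space and no continuity of the optimal value. It also gives convergence constants that do not depend on the number of locations.

## 1 Introduction

In a unit-capacity vehicle routing problem (VRP) with pickup and delivery, vehicles carry objects one at a time from sources to destinations. Cui et al. (2025) replace the vehicles and objects by their distributions, solve the resulting mean-field VRP (MFVRP), and sample routes from its solution. Their analysis consists of propagation of chaos (Theorem 2.1), approximate optimality on finite spaces (Corollary 2.2), and a final theorem for clustered metric spaces (Theorem 3.1).

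Their proof lifts the actions to $\mathcal X^{\mathcal X}$ and runs two inductions over time, one for vehicles and one for objects. It then passes through a second MFC problem started from the empirical data, using an asserted Lipschitz property of the optimal value.

### 1.1 Contribution

We prove all three statements from scratch and keep their numbering. The argument rests on three observations. (i) Sampled routes are independent, and the remaining objects are the positive part of demand minus *cumulative* traffic. This replaces the lifting and both inductions. (ii) An optimal finite solution, averaged over the random instance, is a mean-field solution. This replaces the second MFC problem and its Lipschitz property. (iii) When two solutions are compared under clustering, the loaded trips they share cancel.

The model also has a completion bonus, which the original estimates leave out. One further paragraph covers it.

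### 1.2 Related Work

The only earlier proof of these statements that we know is that of Cui et al. (2025), from which we retain the final Markov inequality and the idea of counting trips under clustering. Our other tools are classical. The contribution is to show that they suffice here.

**Fluid bounds.** Bounding an expected hindsight optimum by a deterministic program, and sampling from that program with square-root loss, is standard in revenue management (Gallego & van Ryzin, 1997; Talluri & van Ryzin, 1998). See Bumpensanti & Wang (2018, Sections 2.2–2.3) for an account, and Gast et al. (2021) for restless bandits. Observation (ii) is this idea applied to routes. Replacing a path law by a Markov policy goes back to Derman & Strauch (1966). Our treatment of the bonus uses the exact-penalty, or big-$M$, argument of linear programming.

**Optimization over measures.** Bonnans et al. (2022) relax many-agent problems by randomization and recover solutions by independent sampling. Liu & Pfeiffer (2023) prove stability of such problems in a prescribed marginal, and Yu et al. (2026) give finite-population and sampling bounds for occupation-measure MFC. These works assume smooth or continuous costs, whereas the present cost has kinks and a jump.

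## 2 Mathematical Framework

We recall the model and state the guarantees. All proofs are in Appendix A.

*Notation: For a law $Q$ and a function $g$, $Qg$ is the mean of $g$ under $Q$. Measures on finite sets are treated as vectors, and $(\cdot)_+$ is the coordinatewise positive part.*

### 2.1 VRP with Pickup and Delivery

Let $(\mathcal X,d)$ be a metric space of finite diameter $\Delta$, and fix $R>0$. There are $N$ vehicles with depots $x_0^i\sim\mu_0$ and $M=RN$ objects with source–destination pairs $(s_j,d_j)\sim\nu_0$, all independent. Vehicle $i$ follows a route $\omega^i=(x_0^i,x_1^i,\dots)$. A move from $x$ to $y$ delivers one remaining object of type $(x,y)$, if there is one. The empirical mean fields are

$$\mu_t^N=\frac1N\sum_i\delta_{x_t^i},\qquad \nu_t^N=\frac1M\sum_{j\text{ undelivered at time }t}\delta_{(s_j,d_j)}.$$

After $H=t_{\max}$ moves the vehicles go home, so a route has length $\ell(\omega)=\sum_{t<H}d(x_t,x_{t+1})+d(x_H,x_0)$. Ending earlier amounts to waiting in place. If $Nu$ objects remain undelivered, the cost per vehicle is

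$$\frac1N\sum_i\ell(\omega^i)+\lambda u+b\,\mathbf 1\{u>0\}.\tag{1}$$

Up to an additive constant, this is the negative per-vehicle return of Cui et al., with $\lambda=c_{\mathrm d}+c_{\mathrm{miss}}/R$ and $b=r_{\mathrm{bonus}}$. We allow any $\lambda,b\ge0$.

The *optimality gap* of a solution is its cost minus the infimum of (1) over all routes for the realized instance. This benchmark is at least as good as any multi-agent policy.

### 2.2 Mean-Field VRP

Let $\mathcal X$ be finite. Along the deterministic limit, a deterministic MFC policy produces a fixed sequence of transition matrices $T_t$, which we call a *plan*. The limit evolves by

$$f_t(x,y)=\mu_t(x)T_t(x,y),\qquad \mu_{t+1}(y)=\sum_xf_t(x,y),\qquad \nu_{t+1}=(\nu_t-f_t/R)_+ .\tag{2}$$

We identify the plan with the law $P$ of the Markov chain that starts from $\mu_0$ and has transitions $T_t$. Under $P$, the position $x_t$ has law $\mu_t$ and the move $(x_t,x_{t+1})$ has law $f_t$. The cost of the plan is (1) with mean length $P\ell$ and $u=R\|\nu_H\|_1$. The least cost of a plan is denoted by $V$.

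As in Cui et al. (2025, Section 2.4 and Appendix B.1), each vehicle independently samples its moves from the fixed matrices $T_t$. If the plan delivers everything, any objects missed by the sample are then appended to arbitrary vehicles. This postprocessing adds at most $3\Delta$ of travel per object. We call the result the *sampled solution*.

With a single depot this describes the model fully. With several depots, the length of the trips home is not a function of $\mu_H$, so a convention is needed. Our proofs cover both natural choices. Either vehicles end at the nearest depot, which changes only the last term of $\ell$, or they remember their own depot. In the second case $T_t$ may depend on $x_0$, and $\mu_t,f_t$ are summed over depots.

### 2.3 Theoretical Guarantees

**Theorem 2.1** (Propagation of Chaos)**.** *For finite $\mathcal X$, every plan and all $t$ and $N$,*

$$\mathbb E\|\mu_t^N-\mu_t\|_2\le\frac1{\sqrt N},\qquad \mathbb E\|\nu_t^N-\nu_t\|_2\le\frac{\sqrt{R+t^2}}{R\sqrt N}.$$

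*In particular, the same bounds hold for $\|\cdot\|_\infty$, and both errors tend to zero in probability.*

Combining this with Jensen's inequality controls the gap.

**Corollary 2.2** (Probable Approximate Optimality)**.** *For finite $\mathcal X$, every optimal plan, every $N$ and every $\delta\in(0,1)$, the sampled solution has optimality gap at most $\mathcal C_1/(\delta\sqrt N)$ with probability at least $1-\delta$. Here*

$$\mathcal C_1=3\Big((H+1)\Delta+\kappa\,|\mathcal X|\sqrt{R+H^2}\Big),$$

*where $\kappa$ does not depend on $N$ or $\delta$. If $b=0$, one can take $\kappa=\max(\lambda,3\Delta)$.*

### 2.4 Generality and Limitations

**Generality.** The original proof takes an optimal plan to deliver everything. We do not need this: if the plan leaves objects behind, the bound holds without postprocessing. When $\lambda\ge3\Delta$, postprocessing never raises the cost and can be applied in every case.

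Avoiding continuity of $V$ also matters. Take two points at distance one, a depot at the first, $H=R=1$ and $\lambda\ge2$. If all objects go from the first point to the second, then $V=2$. If any positive fraction goes the other way, then $V\ge2+b$.

**Limitations.** As in the original analysis, the plan is executed in open loop. Postprocessing and the repositioning within cells in Section 3 are charged for their length, but do not count toward the $H$ decision epochs.

## 3 Discretization and Clustering

For general $\mathcal X$, fix $K$ centroids with Voronoi cells $C_1,\dots,C_K$. Let $q(x)$ be the centroid nearest to $x$, with ties broken by index. Put $\rho=\sup_xd(x,q(x))$, and let $\rho_0$ be the same supremum over possible depots. Then $\rho_0\le\rho\le D:=\max_k\operatorname{diam}(C_k)$.

Applying $q$ to all locations gives an instance on $K$ points. A sampled solution of that instance determines a *schedule*, meaning an ordered list of delivered objects for each vehicle. In the original space, each vehicle serves its list by direct trips and goes home.

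**Theorem 3.1.** *Take an optimal plan for the discretized problem, and let $\mathcal C_1$ be its constant from Corollary 2.2. For every $N$ and $\delta\in(0,1)$, with probability at least $1-\delta$, the resulting schedule has optimality gap in the original system at most*

$$\frac{\mathcal C_1}{\delta\sqrt N}+\frac{4M\rho+4N\rho_0}{N}.\tag{3}$$

*In particular, after increasing $\mathcal C_1$ by $2\Delta$, the gap is at most $\mathcal C_1/(\delta\sqrt N)+(4M+2N)D$.*

The last bound is the one stated by Cui et al. Their algorithm makes the depot a centroid, so that $\rho_0=0$. In that case (3) bounds the clustering loss of the *entire fleet* by $4MD$.

## 4 Discussion and Conclusion

Under a fixed plan, vehicles compete for objects but never affect each other's motion. The competition depends only on total traffic and, apart from the bonus, enters the cost convexly. These two facts account for the mean-field guarantees. Feedback from the empirical mean field would make the routes dependent and would require a different argument.

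## A Proofs

### A.1 Mean-Field Convergence

*Proof of Theorem 2.1.* The routes are i.i.d. with law $P$ and are independent of the objects. Let $P^N$ be their empirical law, and let $n_t(\omega)=\sum_{\tau<t}\delta_{(x_\tau,x_{\tau+1})}$ count the first $t$ moves of a route by type. Since $((\alpha-\beta)_+-\gamma)_+=(\alpha-\beta-\gamma)_+$ for $\gamma\ge0$, all deliveries can be subtracted at once:

$$R\nu_t^N=(R\nu_0^N-P^Nn_t)_+,\qquad R\nu_t=(R\nu_0-Pn_t)_+ .\tag{4}$$

An average of $m$ i.i.d. vectors of Euclidean norm at most $r$ has mean squared distance at most $r^2/m$ from its expectation, because the cross terms vanish. This gives $\mathbb E\|\mu_t^N-\mu_t\|_2^2\le1/N$. The positive part is $1$-Lipschitz and $\|n_t\|_2\le t$, so it also gives

$$R^2\,\mathbb E\|\nu_t^N-\nu_t\|_2^2\le\mathbb E\big\|R(\nu_0^N-\nu_0)-(P^Nn_t-Pn_t)\big\|_2^2\le\frac{R^2}M+\frac{t^2}N=\frac{R+t^2}N .$$

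Take square roots and use Cauchy–Schwarz. Convergence in probability follows from Markov's inequality. $\square$

### A.2 Approximate Optimality

*Proof of Corollary 2.2.* For a law $Q$ on $\mathcal X^{H+1}$ and $a\ge0$, define the jointly convex functions

$$u(Q,\nu)=\|(R\nu-Qn_H)_+\|_1,\qquad F_a(Q,\nu)=Q\ell+a\,u(Q,\nu).$$

The first identity in (4) holds for arbitrary routes. Hence the cost in both systems is $F_\lambda+b\mathbf 1\{u>0\}$, evaluated either at a plan and $\nu_0$, or at an empirical route law and $\nu_0^N$.

Let $\mathcal Q$ be the set of route laws with initial marginal $\mu_0$. Let $V_a=\min_{Q\in\mathcal Q}F_a(Q,\nu_0)$, and let $V_a^N$ be the minimum of $F_a$ over all routes for the realized instance.

Any $Q\in\mathcal Q$ can be replaced by the plan $T_t(x,y)=Q(x_{t+1}=y\mid x_t=x)$, with arbitrary rows at states of probability zero. By (2), each move keeps its law, so $Q\ell$ and $Qn_H$ are unchanged. If vehicles remember their depot, do this conditionally on $x_0$. In particular, some plan $P_a$ attains $V_a$.

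**Averaging.** Let $Q^*$ be the empirical law of routes attaining $V_a^N$, with ties broken in a fixed order. Its initial marginal is $\mu_0^N$, so $\mathbb EQ^*\in\mathcal Q$. By Jensen's inequality,

$$\mathbb EV_a^N=\mathbb EF_a(Q^*,\nu_0^N)\ge F_a(\mathbb EQ^*,\nu_0)\ge V_a.\tag{5}$$

**Sampling.** Fix $\kappa\ge\max(\lambda,3\Delta)$. For a plan $P$ sampled on the given instance, put

$$e(P)=|P^N\ell-P\ell|+\kappa\,|u(P^N,\nu_0^N)-u(P,\nu_0)|.$$

The first term has mean at most $(H+1)\Delta/\sqrt N$ by the variance bound in A.1. The second is at most $\kappa R|\mathcal X|\,\|\nu_H^N-\nu_H\|_2$. By Theorem 2.1,

$$\mathbb E\,e(P)\le\mathcal C_1/(3\sqrt N).\tag{6}$$

Without bonus and postprocessing, this finishes the proof. The gap $F_\lambda(P^N,\nu_0^N)-V_\lambda^N$ of an optimal plan is nonnegative, its mean is at most $\mathcal C_1/(3\sqrt N)$ by (5) and (6), and Markov's inequality applies.

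**Bonus and postprocessing.** Choose $\kappa$ so that also $V_\kappa\ge V$, which is automatic if $b=0$. To see that this is possible, note that $V_\kappa$ is the minimum of $Q\ell+\kappa\sum_{x,y}w(x,y)$ over the finitely many vertices of the polytope

$$\{(Q,w):\ Q\in\mathcal Q,\ \ 0\le w\le R\nu_0,\ \ w\ge R\nu_0-Qn_H\}.$$

At a vertex with $w=0$, the value is the cost of a plan and so is at least $V$. At every other vertex it tends to infinity with $\kappa$. The choice does not involve $N$ or $\delta$.

Routes that deliver everything cost at least $V_\kappa^N$, and all other routes cost at least $b+V_\lambda^N$. Since $V_\kappa\ge V$ and $b+V_\lambda\ge V$, the finite optimum is at least

$$V-(V_\kappa-V_\kappa^N)_+-(V_\lambda-V_\lambda^N)_+ .$$

The sampled solution of an optimal plan $P$ costs at most $V+e(P)$. Indeed, if $u(P,\nu_0)=0$, then $V=P\ell$ and the postprocessed cost is at most $P^N\ell+3\Delta\,u(P^N,\nu_0^N)$. Otherwise $V=F_\lambda(P,\nu_0)+b$ and the cost is at most $F_\lambda(P^N,\nu_0^N)+b$. Therefore

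$$\text{gap}\le e(P)+(V_\kappa-V_\kappa^N)_++(V_\lambda-V_\lambda^N)_+ .\tag{7}$$

For $a\in\{\lambda,\kappa\}$, sampling from $P_a$ shows that $V_a^N\le V_a+e(P_a)$. Together with (5), this gives

$$\mathbb E(V_a-V_a^N)_+\le\mathbb E(V_a^N-V_a)_+\le\mathbb E\,e(P_a).$$

By (6), the nonnegative right side of (7) has mean at most $\mathcal C_1/\sqrt N$. Markov's inequality completes the proof. $\square$

### A.3 Clustering Error

*Proof of Theorem 3.1.* For a schedule $S$, let $J(S)$ be its cost in the original space, and let $\tilde J(S)$ be its cost after all locations are moved to their centroids. Unlisted objects count as undelivered in both. Let $S$ be the output schedule, and let $S'$ be the schedule of arbitrary competing routes in the original system. By the triangle inequality, $\tilde J(S)$ is at most the cost of the discretized sampled solution, and $J(S')$ is at most the cost of the competitor.

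From each competing route, keep only the start and the endpoints of loaded moves, apply $q$, and pad by waiting. This gives discretized routes with $H$ moves that deliver at least as many objects as $S'$ and cost at most $\tilde J(S')$. So on the event of Corollary 2.2, simultaneously for all competitors,

$$\tilde J(S)-\tilde J(S')\le\mathcal C_1/(\delta\sqrt N).\tag{8}$$

It remains to bound $(J-\tilde J)(S)-(J-\tilde J)(S')$, which involves only trip lengths. Moving one endpoint to its centroid changes a trip's length by at most $\rho$, or by at most $\rho_0$ at the depot end of a trip.

If both schedules list an object, its loaded trip cancels, and each of its two endpoints lies on one empty trip per schedule. If only one schedule lists it, each endpoint lies on one loaded and one empty trip. Thus every object contributes at most $4\rho$. Every vehicle contributes at most $2\rho_0$ per schedule. Hence

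$$(J-\tilde J)(S)-(J-\tilde J)(S')\le(4M\rho+4N\rho_0)/N,$$

and adding (8) proves (3).

Finally, $(4M\rho+4N\rho_0)/N\le(4M+2N)D$ when $N\ge2$. When $N=1$ the excess is at most $2D\le2\Delta$, which the larger constant absorbs. $\square$
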